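# Accelerated Decentralized Stochastic Optimization over Time-Varying Graphs with O(1) Floods per Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents minimizes a strongly convex average of smooth convex functions with global condition number $\kappa$. Each agent samples stochastic gradients of its own function and sends one vector per round to its neighbors in a graph that changes unpredictably. In the communication bound of Rogozin et al. and in its successors, $\sqrt\kappa$ is multiplied by the mixing time of the network. We replace this factor, with no logarithmic loss, by the dynamic diameter $D$, which can be polynomially smaller. Our method needs $O((D\sqrt\kappa+H)\log\frac1\varepsilon)$ rounds, where $H$ is the time of one approximate averaging. The first term matches the lower bound for messages of unlimited size. Besides the vector, a message carries control scalars whose number is polynomial in $\min\{H/D,\sqrt\kappa\}$. With more control scalars, the bound becomes $O(D(\sqrt\kappa+\log n)\log\frac1\varepsilon)$ on every network. The expected number of oracle calls at each node also has no extra logarithm.

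## I. Introduction

Sensor networks, teams of robots and learning systems with distributed data often have to solve a common optimization problem without a coordinator. Their gradients are noisy, and their links appear and disappear. The usual remedy is to average with the current neighbors many times after each gradient step. Averaging can be much slower than the spread of a single message, and this paper shows that the slow operation is needed only rarely.

The problem is
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}\mathbf f_i(x,\xi_i),\qquad n\ge2. \tag{1}$$
Each $f_i$ is convex and $L_i$-smooth, and $f$ is $\mu$-strongly convex with minimizer $x^*$. Node $i$ draws independent samples $\xi_i$ and evaluates $\nabla\mathbf f_i(\cdot,\xi_i)$. The noise $\eta_i(x,\xi_i)=\nabla\mathbf f_i(x,\xi_i)-\nabla f_i(x)$ has mean zero and satisfies $\mathbb E\|\eta_i(x,\xi_i)\|^2\le\sigma_i^2$. We put
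$$L=\frac1n\sum_i L_i,\qquad \sigma^2=\frac1n\sum_i\sigma_i^2,\qquad \kappa=\frac L\mu .$$
This covers the setting of Rogozin, Bochko, Dvurechensky, Gasnikov and Lukoshkin [1], with $(L,\mu,\sigma)=(L_g,\mu_g,\sigma_g)$.

In round $k$, each node sends one message to its neighbors in a graph $\mathcal G^k$. The graphs are not known in advance and may depend on everything that has happened so far. As in [1], a message holds at most one vector of $\mathbb R^d$. This limit matters, since with $n$ vectors per message one could simply forward all gradients. A message may also hold *control scalars*, whose number we always state. They depend on random draws, the graphs and the problem constants, and are never computed from gradients or iterates. Arithmetic is exact.

### A. Related work

Suppose that $\tau$ rounds of gossip contract disagreement by a factor $1-\lambda$. The main theorem of [1] reaches accuracy $\varepsilon$ with
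$$O\Big(\frac\tau\lambda\sqrt\kappa\,\log^2\frac1\varepsilon\Big)\text{ rounds and }O\Big(\Big(\sqrt\kappa+\frac{\sigma^2}{n\mu\varepsilon}\Big)\log\frac1\varepsilon\Big)\text{ oracle calls per node.} \tag{2}$$
Later accelerated stochastic methods include that of Lobanov et al. [2] for time-varying graphs and that of Sun and Yuan [3] for fixed graphs.

More is known for exact gradients. With $\chi=\tau/\lambda$, the methods ADOM+ [4] and Acc-GT [5] need $O(\chi\sqrt{\kappa_l}\log\frac1\varepsilon)$ rounds, where $\kappa_l$ is the local condition number. This is optimal in terms of $\chi$ and $\kappa_l$ [4]. Mudag [6] depends on the condition number of $f$, at the price of a further logarithm. Yarmoshik and Klimenko [7] prove the lower bound $\Omega(\chi\sqrt\kappa\log\frac n\chi\log\frac1\varepsilon)$ for global constants and ask for corresponding upper bounds. The factor $\chi$ improves to $\sqrt\chi$ on fixed graphs [8] and, up to logarithms, on slowly varying ones [9].

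The theory of dynamic networks [10] measures time by flooding instead of mixing. Random linear network coding [11] delivers $n$ items to all nodes in $O(n)$ rounds when every graph is connected [12]. Used in each gradient step, it gives the network factor $n$, which can also be far above the flooding time.

Our method borrows several ideas:

- momentum towards an anchor point, from Katyusha [13];
- nested gradient estimators, from the nonconvex method of Zhou, Xu and Gu [14];
- gradient tracking [15] and multi-stage noise reduction [16];
- the flooding of minima of exponential variables [17].

The summation subroutine (Lemma II.3) is built from network coding [11], [12] and the exterior-product argument of Lovász [18]. We use it as a tool and do not count it among our contributions.

### B. Our contributions

Let $D$ be the dynamic diameter, that is, the number of rounds needed to flood one message. We improve (2) to
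$$O\Big(\Big(D\sqrt\kappa+\frac\tau\lambda\log(n\kappa)\Big)\log\frac1\varepsilon\Big)\text{ rounds and }O\Big(\sqrt\kappa\log\frac1\varepsilon+\frac{\sigma^2}{n\mu\varepsilon}\Big)\text{ expected calls per node.}$$
All nodes return exactly the same point. The mixing time no longer multiplies $\sqrt\kappa$, and the term $D\sqrt\kappa\log\frac1\varepsilon$ is optimal up to a constant. No restriction is placed on how fast the graph changes.

Summing all $n$ gradients by Lemma II.3 in every iteration would cost $O(D\log n\cdot\sqrt\kappa\log\frac1\varepsilon)$ rounds and $O(n^3)$ control scalars. We remove both the factor $\log n$ and the polynomial dependence of the messages on $n$. The means is an accelerated method with a hierarchy of anchors. In a typical iteration it consults only a constant number of nodes, and it consults larger samples so rarely that their costs form a convergent series. Anchoring both sequences of the method lets it reuse one random error for many iterations without losing acceleration.

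## II. Preliminaries

### A. Notation

For $\mathbf x\in\mathbb R^{n\times d}$ with one row per node, $\overline{\mathbf x}$ has the average row in every position, and $\|\mathbf x\|$ is the Frobenius norm. We write $\lceil t\rceil_+=\max\{1,\lceil t\rceil\}$. Constants in $O(\cdot)$ are absolute. Let
$$V_i(w,y)=f_i(w)-f_i(y)-\langle\nabla f_i(y),w-y\rangle,\qquad V=\frac1n\sum_iV_i .$$
Convexity and smoothness give $\|\nabla f_i(w)-\nabla f_i(y)\|^2\le2L_iV_i(w,y)$. Hence, for all $w,w',y$,
$$\|\nabla f_i(w)-\nabla f_i(w')\|^2\le4L_i\big(V_i(w,y)+V_i(w',y)\big). \tag{3}$$

One supplementary bound uses a number $\nu\ge0$ such that
$$\mathbb E\|\eta_i(w,\xi_i)-\eta_i(y,\xi_i)\|^2\le2\nu L\,V_i(w,y)\quad\text{for all }i,w,y. \tag{4}$$
For additive noise, $\nu=0$. For convex $L_\xi$-smooth realizations $\mathbf f_i(\cdot,\xi_i)$, as considered in [1], one can take $\nu=L_\xi/L$. If no such number is available, we set $\nu=\infty$.

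### B. Consensus procedure

Let $\mathrm{Mix}$ be a procedure that takes $H$ rounds, preserves the average row, and satisfies
$$\|\mathrm{Mix}(\mathbf x)-\overline{\mathbf x}\|^2\le\rho\|\mathbf x-\overline{\mathbf x}\|^2,\qquad \rho=\frac1{2^{16}n\kappa^2}. \tag{5}$$
The network assumption of [1] provides one.

**Assumption II.1.** There are matrices $\mathbf W^k$ whose off-diagonal entries vanish outside the edges of $\mathcal G^k$ and whose rows and columns sum to one. For some integer $\tau\ge1$ and $\lambda\in(0,1)$, each product $P=\mathbf W^{k+\tau-1}\cdots\mathbf W^k$ satisfies $\|P\mathbf x-\overline{\mathbf x}\|\le(1-\lambda)\|\mathbf x-\overline{\mathbf x}\|$.

Plain gossip then achieves (5), without control scalars, in
$$H=\tau\Big\lceil\frac1{2\lambda}\ln\frac1\rho\Big\rceil=O\Big(\frac\tau\lambda\log(n\kappa)\Big) \tag{6}$$
rounds. On a fixed graph, Chebyshev gossip [8] may be used instead.

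### C. Flooding, sampling and summation

A time-respecting path crosses at most one edge per round and may wait at nodes. The nodes know an integer $D$ such that, from any starting round, every node reaches every other by such a path within $D$ rounds.

**Lemma II.2.** Under Assumption II.1 one can take $D=\tau(n-1)$, and also $D=O(\frac\tau\lambda\log(2+n\lambda))$.

The proof is in Appendix A. Often $D$ is far smaller. For two equal cliques joined by one moving edge, $D\le3$, while nonnegative weights with $\tau=1$ force $1/\lambda=\Omega(n)$.

Flooding also lets the network draw $b$ independent nodes from a distribution $(p_i)$. Node $i$ generates $b$ exponential variables of rate $p_i$, and the coordinatewise minima are flooded for $D$ rounds. The owner of the $l$-th minimum is the $l$-th draw. This uses $b$ control scalars.

**Lemma II.3.** Let vectors $u_1,\dots,u_b\in\mathbb R^d$, $b\ge2$, be held by nodes that know their labels. With probability one, all nodes can compute $\sum_lu_l$ exactly in $O(D\log b)$ rounds, using $O(b^3)$ control scalars per message.

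The proof is in Appendix B.

## III. Algorithm and main result

All nodes start from a common point $x^{\rm in}$ and know a number $R$ with
$$R^2\ge\max\Big\{\|x^{\rm in}-x^*\|^2,\ \ \frac1{n^2L^2}\sum_i\|\nabla f_i(x^{\rm in})-\nabla f(x^{\rm in})\|^2,\ \ \frac\varepsilon\mu\Big\}.$$
It enters the bounds only through $\Lambda=\ln(2LR^2/\varepsilon)$.

The free parameter is $m=2^\ell$, with $\ell$ an integer and $2\le m\le2\sqrt\kappa$. It is the number of iterations between two calls of $\mathrm{Mix}$. The method runs $S$ stages of $K$ iterations, where
$$\theta=\frac1{4\sqrt\kappa},\qquad K=m\Big\lceil\frac5{\theta m}\Big\rceil\le22\sqrt\kappa,\qquad S=\Big\lceil\log_4\frac{2LR^2}\varepsilon\Big\rceil .$$
Stage $s$ has target accuracy $\varepsilon_s=4^{S-s}\varepsilon$ and levels $j=0,\dots,J$, with
$$J=1+\min\{\lfloor\log_2\ell\rfloor,\ S-s\}. \tag{7}$$
Level $j$ is refreshed every $m_j$ iterations, where $m_0=1$ and $m_j=2^{\lfloor\ell\,2^{j-J}\rfloor}$ for $j\ge1$. Thus $m_j$ divides $m_{j+1}$, and $m_J=m$. At iteration $k$, the last refresh of level $j$ took place at $k_j=m_j\lfloor k/m_j\rfloor$. Set
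$$\beta_j=\frac1{2^{j+2}m_j},\qquad v_j=\frac{\beta_jL\theta\varepsilon_s}{J+1},\qquad b_j=\frac1{\beta_j\beta_{j+1}}\ \ (j<J).$$
The anchor weights are $\gamma_j=\beta_j$ for $j\ge1$ and $\gamma_0=1-\theta-\sum_{j\ge1}\beta_j\ge\frac12$. Nodes are sampled with probabilities $p_i=(L_i+L)/(2nL)$.

**Algorithm 1: Stochastic AGD with nested anchors**

Set $x^0=z^0=x^{\rm in}$ and $\mathbf r=\mathbf h=0\in\mathbb R^{n\times d}$. In each stage $s=1,\dots,S$, do the following for $k=0,\dots,K-1$.

1. Put $y^k=\theta z^k+\sum_{j=0}^J\gamma_jx^{k_j}$. Let $w_0=y^k$, and let $w_j=x^{k_j}$ for $j\ge1$.
2. For each $j<J$ with $m_j\mid k$, set $G_j\leftarrow\mathrm{Diff}(w_j,w_{j+1},b_j,v_j)$.
3. If $m\mid k$, set $G_J\leftarrow\mathrm{Snapshot}(w_J,v_J)$.
4. With $g^k=\sum_{j=0}^JG_j$, put $z^{k+1}=\theta y^k+\sum_{j=0}^J\gamma_jz^{k_j}-\frac\theta\mu g^k$.
5. Put $x^{k+1}=y^k+\theta(z^{k+1}-z^k)$.

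The next stage starts from $(x^K,z^K)$. The output $\hat x$ is the last $x^K$.

**Algorithm 2: $\mathrm{Diff}(w,w',b,v)$**

1. Draw nodes $i_1,\dots,i_b$ independently from $(p_i)$.
2. Each node $i$ drawn at least once computes the average $\delta_i$ of $\nabla\mathbf f_i(w,\xi)-\nabla\mathbf f_i(w',\xi)$ over $q_i$ fresh samples, where
$$q_i=\Big\lceil\min\Big\{\frac{\sigma^2}{nv\pi_i},\ \nu\Big(1+\frac bn\Big)\Big\}\Big\rceil_+,\qquad\pi_i=\min\{1,bp_i\}.$$
3. Return $\sum_{l=1}^b\delta_{i_l}/(bnp_{i_l})$, computed by Lemma II.3.

**Algorithm 3: $\mathrm{Snapshot}(w,v)$**

1. Each node averages $\lceil\sigma^2/(nv)\rceil_+$ fresh stochastic gradients at $w$. These averages are the rows of $\mathbf h^+$.
2. Update $\mathbf r\leftarrow\mathrm{Mix}(\mathbf r+\mathbf h^+-\mathbf h)$, and then $\mathbf h\leftarrow\mathbf h^+$.
3. Draw a node uniformly, flood its row of $\mathbf r$, and return that row.

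Every $G_j$ is known to all nodes, so they all hold identical iterates.

**Theorem III.1 (Main result).** Algorithm 1 returns the same point $\hat x$ at all nodes, and $\mathbb Ef(\hat x)-f(x^*)\le\varepsilon$. It uses
$$N_{\rm comm}=O\Big(\Big(D+\frac Hm\Big)\sqrt\kappa\,\Lambda\Big) \tag{8}$$
communication rounds. Outside $\mathrm{Mix}$, a message holds at most one vector and $O(m^5)$ control scalars. The number of oracle calls at each node satisfies
$$\mathbb EN_{\rm orcl}=O\Big(\sqrt\kappa\,\Lambda+\frac{\sigma^2}{n\mu\varepsilon}\Big). \tag{9}$$
If $\nu<\infty$, then in every run it also satisfies
$$N_{\rm orcl}=O\Big((1+\nu)\Big(1+\frac{m^2}n\Big)\sqrt\kappa\,\Lambda+\frac{\sigma^2}{n\mu\varepsilon}\Big). \tag{10}$$

**Corollary III.2.** The same accuracy and oracle bounds hold in each of the following cases.

(a) Under Assumption II.1, the choice $m\asymp\min\{H/D,\sqrt\kappa\}$ gives
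$$N_{\rm comm}=O\Big(\Big(D\sqrt\kappa+\frac\tau\lambda\log(n\kappa)\Big)\Lambda\Big).$$

(b) On any sequence of graphs with dynamic diameter at most $D$, directed or not, allowing $O(n^3)$ control scalars gives
$$N_{\rm comm}=O\big(D(\sqrt\kappa+\log n)\Lambda\big).$$

(c) Under Assumption II.1, there is a variant in which each message is a single vector or a single scalar and each node stores $O(1)$ vectors. With $H$ from (6), it has
$$N_{\rm comm}=O\big((\sqrt{DH\kappa}+H)\Lambda\big).$$

We now compare these bounds with the lower bounds. The latter concern methods whose vectors stay in the span of the gradients computed or received, as ours do, and they put no limit on message size.

Kovalev et al. [4, Theorem 2] construct a sequence of stars on $\Theta(\chi)$ nodes, with $L$-smooth and $\mu$-strongly convex local functions, that requires $\Omega(\chi\sqrt\kappa\log\frac1\varepsilon)$ rounds. Stars are connected, so $D=O(\chi)$ there. Hence $\Omega(D\sqrt\kappa\log\frac1\varepsilon)$ rounds are necessary in the worst case over networks of dynamic diameter at most $D$. For small $\varepsilon$, part (a) is therefore optimal up to a constant when $\sqrt\kappa\ge H/D$, and part (b) is optimal when $\sqrt\kappa\ge\log n$.

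For $\tau=1$, $\chi=1/\lambda$ and $\sqrt\kappa\ge\log n$, part (a) with the value of $D$ from Lemma II.2 gives $O(\chi\sqrt\kappa\log(2+\frac n\chi)\Lambda)$ rounds, with polylogarithmically many control scalars. This matches the lower bound of [7]. The comparison is valid because, in the hard instance of [7], the mean of the $L_i$ is at most the global smoothness parameter used there.

Two qualifications apply. First, (9) holds in expectation, whereas the count in (2) is deterministic. Our deterministic count (10) has the optimal noise term but a larger logarithmic term. Second, $D$ can exceed $\tau/\lambda$ by a logarithmic factor. If it does, and gradients are exact and $\kappa_l\asymp\kappa$, then the bounds of [4], [5] are smaller by that factor.

## IV. Analysis of the algorithm

We first bound the errors of the two subroutines. Next we prove a one-step inequality for an accelerated method whose gradient errors are reused. We then combine the two and count rounds and samples. All iterates are square integrable, by induction from smoothness and the variance bound.

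### A. Stochastic oracle via sampling and inexact consensus

**Lemma IV.1.** For fixed $w,w'$, the error $e=\mathrm{Diff}(w,w',b,v)-(\nabla f(w)-\nabla f(w'))$ has mean zero, and
$$\mathbb E\|e\|^2\le\frac{16L}b\inf_y\big(V(w,y)+V(w',y)\big)+8v .$$
Each node makes at most $2(1+\sigma^2/(nv))$ oracle calls in expectation.

The proof is in Appendix C. Define the *disagreement* of a snapshot as $\mathcal E=\frac1n\mathbb E\|\mathbf r-\overline{\mathbf r}\|^2$, taken just after its call of $\mathrm{Mix}$.

**Lemma IV.2.** The error $e=\mathrm{Snapshot}(w,v)-\nabla f(w)$ has mean zero given the history before the call, and $\mathbb E\|e\|^2\le v+\mathcal E$.

*Proof.* Since $\mathrm{Mix}$ preserves averages, $\overline{\mathbf r}=\overline{\mathbf h}$ after every call. The average row of $\mathbf h$ is conditionally unbiased for $\nabla f(w)$ and has variance at most $v$. Given $\mathbf r$, a uniform row is unbiased for the average row and has variance $\frac1n\|\mathbf r-\overline{\mathbf r}\|^2$. The two variances add. ∎

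### B. Similar Triangles Method with nested anchors

This subsection does not involve the network. Fix a stage, let $\mathcal F_k$ be the history before iteration $k$, and put
$$\Psi_k=f(x^k)-f(x^*)+\frac\mu2\|z^k-x^*\|^2,\qquad\psi_k=\mathbb E\Psi_k .$$

**Theorem IV.3.** Let the iterates follow steps 1, 4 and 5 of Algorithm 1 with $g^k=\nabla f(y^k)+\sum_{j=0}^Je_j^k$, where $\mathbb E[e_j^k\mid\mathcal F_{k_j}]=0$. Then
$$\psi_{k+1}\le\sum_{j=0}^J\gamma_j\psi_{k_j}+\sum_{j=0}^J\Big(\frac{\mathbb E\|e_j^k\|^2}{32L\beta_j}-\beta_j\,\mathbb EV(x^{k_j},y^k)\Big). \tag{11}$$

The proof is in Appendix D. The error $e_j^k$ is centered only given the history at time $k_j$, so $g^k$ is biased given $\mathcal F_k$. The anchor $z^{k_j}$ controls this bias, and the anchor $x^{k_j}$ supplies the negative term in (11).

### C. Proof of the main result

*1) Outer loop.*

**Lemma IV.4.** Suppose that stage $s$ starts with $\psi_0\le4\varepsilon_s$, and that each of its snapshots taken before iteration $k\le K$ has $\mathcal E\le v_J$. Then
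$$\psi_k\le4\varepsilon_se^{-\theta k/2}+\varepsilon_s/2. \tag{12}$$
In particular $\psi_k\le4.5\,\varepsilon_s$, and $\psi_k\le\varepsilon_s$ if $k=K$.

*Proof.* We use induction on $k$. The case $k=0$ is the hypothesis, so consider the step from $k$ to $k+1$.

The points $w_j$ and $w_{j+1}$ have not changed since iteration $k_j$, because $m_j$ divides $m_{j+1}$. The quantities estimated by $G_0,\dots,G_J$ therefore telescope to $\nabla f(y^k)$. By Lemmas IV.1 and IV.2, their errors $e_j^k$ satisfy the hypothesis of Theorem IV.3.

Write $A_j=\mathbb EV(w_j,y^k)$, so that $A_0=0$. Apply Lemma IV.1 conditionally on $\mathcal F_{k_j}$, and bound the infimum by its value at $y^k$. For $j<J$ this gives
$$\frac{\mathbb E\|e_j^k\|^2}{32L\beta_j}\le\frac{\beta_{j+1}}2(A_j+A_{j+1})+\frac{\theta\varepsilon_s}{4(J+1)} .$$
For $j=J$ we have $\mathbb E\|e_J^k\|^2\le2v_J$, so the last term alone is an upper bound. Each $A_j$ with $j\ge1$ thus receives a total coefficient of at most $\beta_j$, which the negative term in (11) cancels. Hence
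$$\psi_{k+1}\le\sum_j\gamma_j\psi_{k_j}+\theta\varepsilon_s/4. \tag{13}$$

We have $k_0=k$ and $\theta(k-k_j)\le\theta m_j\le\frac12$. Using $e^{t/2}\le1+t$ on $[0,\frac12]$, we get
$$\sum_j\gamma_je^{\theta(k-k_j)/2}\le1-\theta+\theta\sum_{j\ge1}\beta_jm_j\le1-\frac{3\theta}4\le e^{-\theta/2}.$$
Substituting (12) for each $\psi_{k_j}$ in (13) now yields
$$\psi_{k+1}\le4\varepsilon_se^{-\theta(k+1)/2}+(1-\theta)\varepsilon_s/2+\theta\varepsilon_s/4,$$
which proves (12) for $k+1$. Finally, $\theta K\ge5$ and $e^{-5/2}<\frac18$. ∎

*2) Accuracy of the consensus subroutine.*

**Lemma IV.5.** Every snapshot has $\mathcal E\le v_J$, where $v_J$ is the value in its own stage.

The proof is in Appendix E.

*3) Assembling the bounds.* The first stage starts with $\psi_0\le LR^2\le4\varepsilon_1$. By Lemmas IV.4 and IV.5, stage $s$ ends with $\psi_K\le\varepsilon_s=4\varepsilon_{s+1}$. Thus $\mathbb Ef(\hat x)-f(x^*)\le\varepsilon_S=\varepsilon$. Appendix F counts the rounds, scalars and samples, and derives Corollary III.2.

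## V. Conclusion

On a time-varying network, an accelerated stochastic iteration can be carried out at an amortized cost of $O(1)$ floods, with one vector per message. Network-wide averaging adds a term that depends on $\kappa$ at most logarithmically. For ill-conditioned problems the resulting number of rounds is optimal up to a constant.

The result is theoretical. We have not optimized the constants or the exponent in $O(m^5)$, analyzed rounding errors, or run experiments. We leave open whether the additive term is necessary, and whether Corollary III.2(c) is optimal for methods with constant memory.

## Appendix

### A. Proof of Lemma II.2

Flood from one node, and split time into blocks of $\tau$ rounds. Let $X$ and $X'$ be the sets reached at the start and at the end of a block. Suppose that the complement $Y$ of $X'$ is nonempty.

An entry $P_{ij}$ of the block's matrix product can be nonzero only if $j$ reaches $i$ within the block. Hence $\mathbf 1_Y^\top P\mathbf 1_X=0$, and
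$$\frac{|X||Y|}n=\Big|\mathbf 1_Y^\top\Big(P-\frac{\mathbf 1\mathbf 1^\top}n\Big)\mathbf 1_X\Big|\le(1-\lambda)\sqrt{\frac{|X|(n-|X|)}n}\sqrt{\frac{|Y||X'|}n}.$$
So the ratio $|X|/(n-|X|)$ grows by a factor of at least $e^{2\lambda}$ per block until the flood ends. In particular, each block reaches a new node, and $n-1$ blocks suffice. This also proves the second claim when $n\lambda\le1$.

Now let $n\lambda>1$. After $\lceil1/\lambda\rceil$ blocks the ratio is at least $1/(n\lambda)$. After another $\lceil\lambda^{-1}\ln(n\lambda)\rceil$ blocks it is at least $n\lambda$. At most $1/\lambda$ nodes then remain, and $\lceil1/\lambda\rceil$ further blocks reach them. ∎

### B. Proof of Lemma II.3

We describe a phase of $2D$ rounds that replaces $k$ labeled vectors by $k'$ labeled vectors with the same sum, where $k'-1\le\frac34(k-1)$. After $O(\log b)$ phases one vector remains, and it is flooded.

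*Coding ($D$ rounds).* A packet is a pair $(c,\sum_lc_lu_l)$ with header $c\in\mathbb R^k$. The holder of $u_l$ starts with $(\mathbf e_l,u_l)$, where $\mathbf e_l$ is the $l$-th unit vector. Node $i$ stores packets whose headers form a basis of the span $U_i$ of all headers it has seen. In each round it sends a combination of its stored packets with independent standard Gaussian coefficients.

Order the transmissions by round and then by sender. With probability one, the following holds.

> (G) A transmitted header lies in the span of a set of earlier transmitted headers only if the sender's whole current space lies in that span.

Indeed, given the past, the header is a nondegenerate Gaussian vector in the sender's space. It therefore avoids any finite family of proper subspaces of that space.

*Selection ($D$ rounds).* To each pair $(c,c')$ of headers stored at the same node, attach a unique tag and the matrix $c\wedge c'=cc'^\top-c'c^\top$. The tag consists of the node index and the two storage positions. Call a pair *essential* if its matrix is outside the span of the matrices of all pairs with smaller tags. The matrices of the essential pairs form a basis of the span of all these matrices.

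Each node keeps a list, initially made from its own pairs, and adds to it the lists it receives. Before sending, and at the end, it scans the list in tag order and discards every pair whose matrix is spanned by those already kept. A pruned list has at most $\binom k2$ pairs, which is $O(k^3)$ scalars.

An essential pair is never discarded, so it reaches every node within $D$ rounds. Once all essential pairs are present, every other pair is discarded. All nodes thus end with the same list.

Starting from $Z=\{0\}$, each node scans this list. It adds $c$ and $c'$ to the subspace $Z$ whenever they are linearly independent modulo $Z$. Suppose that $a$ pairs are chosen, so that $\dim Z=2a$. Let $\Pi$ be the orthogonal projection onto $Z^\perp$.

Then $\Pi(c\wedge c')\Pi=0$ for every essential pair, and by linearity for every pair. So any two headers stored at one node have linearly dependent projections, that is,
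$$\dim\Pi U_i\le1\quad\text{for all }i. \tag{14}$$

*A lower bound on $a$.* Call a transmission of the coding part *critical* if its header is in $Z$ while the sender's space at that time is not contained in $Z$. By (G), a critical header is not in the span of the earlier critical headers. Hence there are at most $2a$ critical transmissions.

Take $l$ with $\Pi\mathbf e_l\ne0$, and let $T_l$ be the line spanned by $\Pi\mathbf e_l$. By (14), the projected space of the holder of $u_l$ is $T_l$ throughout the coding part. Follow a time-respecting path from this holder to node 1 during that part.

Suppose that a sender on the path has projected space $T_l$ and that its transmission is not critical. Then the header has a nonzero projection in $T_l$. By (14), the receiver has projected space $T_l$ from then on.

It follows that $T_l=\Pi U_i$, where $i$ is either node 1 or the sender of a critical transmission. The lines $T_l$ span $Z^\perp$, so $k-2a\le2a+1$. Equivalently, $a\ge(k-1)/4$.

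*Merging (no communication).* By a common rule, all nodes complete the $2a$ chosen headers to a basis of $\mathbb R^k$ with $k-2a$ unit vectors. They expand the all-ones vector in this basis.

The owner of each chosen pair combines the vectors in its two packets with the corresponding coefficients. For each chosen $\mathbf e_l$, the holder of $u_l$ multiplies $u_l$ by its coefficient. The resulting $k'=k-a$ vectors sum to $\sum_lu_l$, and they are labeled in the order of the basis. Finally, $k'-1\le\frac34(k-1)$. ∎

### C. Proof of Lemma IV.1

Let $N_i$ be the number of times node $i$ is drawn, and let $\alpha_i=N_i/(bnp_i)$. The output is $\sum_i\alpha_i\delta_i$. Put
$$\Delta_i=\nabla f_i(w)-\nabla f_i(w'),\qquad\omega_i=\mathbb E\|\eta_i(w,\xi_i)-\eta_i(w',\xi_i)\|^2 .$$
Since $\mathbb E\alpha_i=1/n$, the error has mean zero. Given the draws, the $\delta_i$ are independent, with means $\Delta_i$ and variances $\omega_i/q_i$. Therefore
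$$\mathbb E\|e\|^2\le\frac1b\sum_i\frac{\|\Delta_i\|^2}{n^2p_i}+\sum_i\frac{\omega_i}{q_i}\,\mathbb E\alpha_i^2. \tag{15}$$

Fix $y$, and write $B_i=V_i(w,y)+V_i(w',y)$ and $B=\frac1n\sum_iB_i$. By (3) and $L_i/(np_i)\le2L$, the first term of (15) is at most $8LB/b$.

Since $N_i$ is binomial and $p_i\ge1/(2n)$,
$$\mathbb E\alpha_i^2\le\frac1{n^2}\Big(1+\frac1{bp_i}\Big)\le\min\Big\{\frac2{n^2\pi_i},\ \frac2{nb}\Big(1+\frac bn\Big)\Big\}.$$
If $\sigma=0$, the second term of (15) vanishes. Otherwise, split the nodes according to which expression attains the minimum in $q_i$.

- If $q_i\ge\sigma^2/(nv\pi_i)$, use $\omega_i\le4\sigma_i^2$. Node $i$ contributes at most $8v\sigma_i^2/(n\sigma^2)$, and these contributions sum to at most $8v$.
- If $q_i\ge\nu(1+b/n)$, use $\omega_i\le4\nu LB_i$, which follows from (4). Node $i$ contributes at most $8LB_i/(nb)$, and these contributions sum to at most $8LB/b$.

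As $y$ was arbitrary, the variance bound follows.

Node $i$ is drawn with probability at most $\pi_i$. Its expected number of calls is therefore at most $2\pi_iq_i\le2(1+\sigma^2/(nv))$. ∎

### D. Proof of Theorem IV.3

Write $y=y^k$, $z^+=z^{k+1}$, $g=g^k$ and $e_j=e_j^k$. Recall that $\theta+\sum_j\gamma_j=1$ and $L\theta^2=\mu/16$. Since $f$ is $L$-smooth, step 5 gives
$$f(x^{k+1})\le f(y)+\theta\langle\nabla f(y),x^*-z^k\rangle+\theta\langle\nabla f(y),z^+-x^*\rangle+\frac\mu{32}\|z^+-z^k\|^2. \tag{16}$$

By step 1, $\theta(x^*-z^k)=\theta(x^*-y)+\sum_j\gamma_j(x^{k_j}-y)$. Together with strong convexity, this gives
$$f(y)+\theta\langle\nabla f(y),x^*-z^k\rangle\le\theta f(x^*)-\frac{\mu\theta}2\|x^*-y\|^2+\sum_j\gamma_j\big(f(x^{k_j})-V(x^{k_j},y)\big). \tag{17}$$

By step 4, $z^+$ minimizes the quadratic
$$u\mapsto\theta\langle g,u\rangle+\frac{\mu\theta}2\|u-y\|^2+\frac\mu2\sum_j\gamma_j\|u-z^{k_j}\|^2,$$
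whose Hessian is $\mu I$. Comparing its values at $z^+$ and $x^*$, we obtain
$$\theta\langle g,z^+-x^*\rangle+\frac\mu2\|z^+-x^*\|^2\le\frac{\mu\theta}2\|x^*-y\|^2+\frac\mu2\sum_j\gamma_j\big(\|z^{k_j}-x^*\|^2-\|z^+-z^{k_j}\|^2\big). \tag{18}$$

Add (16), (17) and (18). Using $k_0=k$ and $\gamma_0-\frac1{16}\ge\beta_0$, we get
$$\Psi_{k+1}\le\sum_j\gamma_j\Psi_{k_j}-\sum_j\beta_j\Big(V(x^{k_j},y)+\frac\mu2\|z^+-z^{k_j}\|^2\Big)-\theta\sum_j\langle e_j,z^+-x^*\rangle .$$

Split each error term at its own anchor. The point $z^{k_j}$ is $\mathcal F_{k_j}$-measurable, so $\mathbb E\langle e_j,z^{k_j}-x^*\rangle=0$. For the remainder, Young's inequality gives
$$-\theta\langle e_j,z^+-z^{k_j}\rangle\le\frac{\mu\beta_j}2\|z^+-z^{k_j}\|^2+\frac{\theta^2}{2\mu\beta_j}\|e_j\|^2 .$$
Since $\theta^2/(2\mu)=1/(32L)$, taking expectations proves (11). ∎

### E. Proof of Lemma IV.5

We have $2^{J-1}\le\ell\le m/2$ and $m\le2\sqrt\kappa$. Hence
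$$\frac{J+1}{\beta_J}=(J+1)2^{J+2}m\le16\ell^2m\le4m^3\le32\kappa^{3/2}.$$
In stage $s$ it follows that
$$400\rho\,nL\varepsilon_s\le\frac{L\varepsilon_s}{128\kappa^2}\le v_J\le L\varepsilon_s. \tag{19}$$

Let $\nabla F(w)$ be the matrix with rows $\nabla f_i(w)$. The noise $\boldsymbol\eta=\mathbf h^+-\nabla F(w)$ of a snapshot in stage $s$ satisfies
$$\frac1n\mathbb E\|\boldsymbol\eta\|^2\le nv_J\le nL\varepsilon_s .$$

We use induction over all snapshots in the order in which they are taken. For the first one, (5), the definition of $R$ and $LR^2\le4\varepsilon_1$ give
$$\mathcal E\le2\rho\,(nL^2R^2+nL\varepsilon_1)\le10\rho\,nL\varepsilon_1\le v_J .$$

Consider a later snapshot, taken at a point $w$ in stage $s$. Mark the quantities of the preceding snapshot, which belongs to stage $s$ or $s-1$, by primes. By the induction hypothesis, Lemma IV.4 applies to all completed stages, and to the current stage up to the present iteration. Thus
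$$\mathbb Ef(w)-f(x^*)\le4.5\,\varepsilon_s,\qquad\mathbb Ef(w')-f(x^*)\le18\,\varepsilon_s,\qquad\mathcal E'\le4L\varepsilon_s .$$
Apply (3) with $y=x^*$, and use $L_i\le nL$ and $V(\cdot,x^*)=f(\cdot)-f(x^*)$. This gives
$$\frac1n\mathbb E\|\nabla F(w)-\nabla F(w')\|^2\le90\,nL\varepsilon_s .$$

The input of $\mathrm{Mix}$ is $\mathbf r'+(\nabla F(w)-\nabla F(w'))+\boldsymbol\eta-\boldsymbol\eta'$, a sum of four terms. Subtracting the average row is an orthogonal projection. So (5) and (19) give
$$\mathcal E\le4\rho\,(4+90n+n+4n)L\varepsilon_s\le400\rho\,nL\varepsilon_s\le v_J .$$
∎

### F. Completing the proofs of Theorem III.1 and Corollary III.2

*Rounds.* Put $\ell_j=\log_2m_j$. Then $\ell_1\ge1$, and $2\ell_j\le\ell_{j+1}\le2\ell_j+1$ for $1\le j<J$. So $\ell_1,\dots,\ell_J$ are distinct integers with $\ell_j\ge j$.

We have $\log_2b_j=2j+5+\ell_j+\ell_{j+1}$. This equals $5+\ell_1$ for $j=0$, and it is at most $11\ell_j$ for $j\ge1$. Consequently,
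$$\sum_{j<J}\frac{\log_2b_j}{m_j}\le5+\ell_1+11\sum_{t\ge1}t2^{-t}=27+\ell_1 .$$

In one stage, level $j$ is refreshed $K/m_j$ times. A refresh costs $O(D\log b_j)$ rounds for $j<J$, and $H+2D$ rounds for $j=J$. The stage therefore costs $O(K(D\ell_1+H/m))$ rounds.

By (7), $\ell_1\le1+\ell\,2^{-(S-s)}$, so the sum of $\ell_1$ over all stages is at most $S+2\ell$. Since $\varepsilon\le\mu R^2$, we have $\ell\le1+\log_4\kappa\le1+S$. As $K\le22\sqrt\kappa$ and $S=O(\Lambda)$, this proves (8).

*Control scalars.* We have $b_j\le2^{2J+3}m_{J-1}m\le32\ell^2m^{3/2}$. Thus $b_j^3=O(m^5)$, and also $b_j=O(m^2)$.

*Oracle calls.* A refresh of any level $j$ costs a node at most $2(1+\sigma^2/(nv_j))$ calls in expectation. Moreover,
$$\sum_j\frac1{m_j}\le2,\qquad\sum_j\frac1{m_jv_j}\le\frac{(J+1)2^{J+3}}{L\theta\varepsilon_s},\qquad\frac K{L\theta}\le\frac{88}\mu .$$
Put $t=S-s$, so that $J\le t+1$ and $\varepsilon_s=4^t\varepsilon$. The expected number of calls in stage $s$ is then
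$$O\Big(\sqrt\kappa+(t+2)2^{-t}\frac{\sigma^2}{n\mu\varepsilon}\Big).$$
Summing over $t$ proves (9).

The batches of the snapshots are deterministic, so their total obeys the same bound in every run. A call of $\mathrm{Diff}$ costs a node at most $2\lceil\nu(1+b_j/n)\rceil_+$ oracle calls, and there are at most $2KS$ calls of $\mathrm{Diff}$. This proves (10) and completes the proof of Theorem III.1.

*The corollary.* For $t\le\sqrt\kappa$, let $m(t)$ be the least power of two that is at least $\max\{2,t\}$. It satisfies $m(t)\le2\sqrt\kappa$. In (a) and (c), Lemma II.2 lets us assume $D=O(H)$.

(a) Insert $m=m(\min\{H/D,\sqrt\kappa\})$ into (8), and use (6).

(b) Let $\mathrm{Mix}$ compute the exact average by Lemma II.3 with $b=n$. Then $H=O(D\log n)$, and we take $m=m(\min\{\log_2n,\sqrt\kappa\})$. No step uses that the edges are undirected.

(c) Use $J=1$ in every stage. The accuracy and oracle estimates used (7) only as an upper bound on $J$, so they remain valid. Now $b_0=32m$. Run $\mathrm{Diff}$ one draw at a time: select a node by flooding one scalar, flood its vector, and add that vector to a running sum. This takes $64mD$ rounds and $O(1)$ stored vectors. The total is $O((mD+H/m)\sqrt\kappa\,\Lambda)$ rounds, and $m=m(\min\{\sqrt{H/D},\sqrt\kappa\})$ gives the claim. ∎
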